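# The Boundaries of Capacity, Memorisation, and Stability in Learning with Linear and Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider classifiers which accept an input when a learned convex program is feasible. On $\mathbb R^n$, $n\ge2$, we prove that their VC dimension is $\Theta(nr^2+r^3)$ for programs with $r$ linear inequalities, and $\Theta(nr^4+r^6)$ for programs with one $r\times r$ semidefinite constraint. Any labelling of any $N\ge n^7$ binary vectors can be memorised with $r=O(N^{1/3})$ and $r=O(N^{1/6})$, respectively, and both orders are optimal. In particular, the worst-case extension complexity of separating a subset of $\{0,1\}^n$ is $\Theta(2^{n/3})$. This closes the gap between the exponents $1/3$ and $1/2$ left by Hrubeš and Talebanfard. We also show that, for most labellings, every accurate classifier of optimal size is unstable on nearly half of the data.

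## Notation

The Euclidean inner product and norm are written $(x,y)$ and $\|x\|$. We use $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the $\ell_1$, $\ell_\infty$ and Frobenius norms. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. The identity matrix is $I$, the all-ones matrix is $J$, the standard basis vectors are $e_i$, and $y_+=\max\{y,0\}$. Logarithms are to base 2. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

## 1 Introduction

Convex programs with trainable coefficients are now a standard component of machine learning models. They serve as layers of neural networks [1], [2], as relaxations of logical rules learned from examples [3], and as models of unknown convex sets [4]. The cost of evaluating such a model is governed by its size $r$, which is the number of inequalities in a linear program or the order of the matrix in a semidefinite one.

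The statistical meaning of $r$ is less well understood. How many examples are needed to learn a program of size $r$, and how many arbitrary labels can it absorb? Real algebraic geometry gives upper bounds for questions of this kind [9], [10], [11]. These bounds exceed the number of trainable coefficients by a polynomial factor, which comes from eliminating the variables of the program. The difficulty is to decide whether this factor reflects real capacity.

The sharpest form of the question concerns the Boolean cube. Hrubeš and Talebanfard [5] proved that (i) every $A\subseteq\{0,1\}^n$ is the set of Boolean points accepted by a linear program with $O(2^{n/2})$ inequalities, while (ii) some $A$ require $2^{n/3-o(n)}$ inequalities. For semidefinite programs, a lower bound $2^{\Omega(n)}$ follows from [6], and to our knowledge the exponent was also unknown. The more demanding task of representing the convex hull of $A$ exactly can require size $2^{n/2-o(n)}$ in the linear case [7] and $2^{n/4-o(n)}$ in the semidefinite case [8].

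Theorem 1 below shows that the exponents for classification are $1/3$ and $1/6$. It determines the VC dimension of both classes up to a constant factor, for every size and every input dimension $n\ge2$, and it gives optimal memorisation bounds for arbitrary large binary data sets. The main new ingredient is a semidefinite constraint of order $4m$ which carries out about $m^2$ consecutive nonlinear operations and thereby recovers $m^2$ bits from two real numbers.

This capacity cannot be used without losing stability. For most labellings, any classifier of optimal size which fits the data changes its decision on almost every negative example under a superpolynomially small perturbation.

Section 2 defines the model. Section 3 states the theorem, explains its consequences, and relates it to earlier techniques. Section 4 summarises the results and what remains open.

## 2 Preliminaries and problem setting

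An index $\kappa\in\{1,2\}$ allows us to treat both kinds of program together. Let $\mathbb M^1_r$ be the space of diagonal $r\times r$ matrices and $\mathbb M^2_r$ the space of symmetric ones. The dimension of $\mathbb M_r^\kappa$ is at most
$$D=r^\kappa .$$
A *classifier of size $r$* is a set
$$K=\{x\in\mathbb R^n \mid (x,Y)\in L\ \text{ for some } Y\succeq0\},\tag{1}$$
where $L$ is an affine subspace of $\mathbb R^n\times\mathbb M_r^\kappa$, possibly empty. Points of $K$ receive label 1 and all other points receive label 0. We call $K$ *linear* if $\kappa=1$ and *semidefinite* if $\kappa=2$, and denote the class of these sets by $\mathcal C^\kappa_{n,r}$. The classes increase with $r$.

Up to equations involving $x$ alone, (1) is the familiar condition that $A_0+\sum_i x_iA_i+\sum_j y_jB_j\succeq0$ for some $y$. The least size of $K$ is known as its linear or semidefinite extension complexity. Coefficients are arbitrary real numbers, as in [5], [7], [8].

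Let $\mathcal X\subset\mathbb R^n$ be finite. A classifier $K$ *fits* a labelling $\ell:\mathcal X\to\{0,1\}$ if $K\cap\mathcal X=\ell^{-1}(1)$. The VC dimension of a class is the largest cardinality of a set on which the class fits every labelling. A *random labelling* assigns independent fair bits to the points of $\mathcal X$.

The sets (1) are convex, so all labellings can be fitted only if $\mathcal X$ is in convex position. We consider two standard cases: binary data and data normalised to the unit sphere.

Finally, $K$ is *$\gamma$-stable at $x$* if it gives the same label to all points of $x+[-\gamma,\gamma]^n$.

## 3 Main results

**Theorem 1 (Capacity, memorisation and instability).** *There are absolute constants $c,C>0$ such that the following statements hold for $\kappa\in\{1,2\}$.*

**(i)** *For all $n\ge2$ and $r\ge1$,*
$$c\,(n+D)D^2\le \operatorname{VCdim}(\mathcal C^\kappa_{n,r})\le C\,(n+D)D^2,\qquad D=r^\kappa .$$

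**(ii)** *Let $\mathcal X\subset\mathbb R^n$ consist of $N\ge2$ points.*

- *a) If $\mathcal X\subseteq\{0,1\}^n$, then every labelling is fitted by a classifier of size at most*
$$C\big(N^{1/(3\kappa)}+n\log^2N\big).$$
- *b) If $\mathcal X$ lies on the unit sphere and has pairwise distances at least $\delta\in(0,1]$, then every labelling is fitted by a semidefinite classifier of size at most*
$$C\big(N^{1/6}+n\log^3(nN/\delta)\big).$$
- *c) If $N\ge n^3$, then with probability at least $1-2^{-N/2}$ a random labelling is fitted by no classifier of size at most $cN^{1/(3\kappa)}$.*

**(iii)** *Let $\mathcal X\subseteq\{0,1\}^n$ consist of $N\ge2$ points, and let $\gamma\in(0,1)$.*

- *a) Fix $r\ge1$ and $s>0$. With probability at least $1-2^{-s}$ over a random labelling, every classifier of size $r$ which fits it is $\gamma$-stable at no more than*
$$C\,(n+D)D\log(nrN/\gamma)+s$$
*of the points labelled 0.*
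- *b) If $\gamma\le(nN)^{-C}$, then every labelling is fitted by a classifier which is $\gamma$-stable at all points of $\mathcal X$ and has size at most*
$$C\left(\Big(\frac{N}{\log(1/\gamma)}\Big)^{1/(2\kappa)}+N^{1/(2\kappa+1)}+n\log^2N\right).$$

All three statements are proved in the Appendix.

### 3.1 Interpretation of results

Statement (i) settles the distribution-free sample complexity of both classes. By the optimal PAC bounds [25], learning to error $\epsilon$ with constant confidence takes $\Theta((n+D)D^2/\epsilon)$ examples in the realisable case. The equations linking $x$ to $Y$ have $O((n+D)D)$ coefficients, so each coefficient can hold of the order of $D$ labels. This already happens for inputs in the plane.

Statement (ii) shows that the capacity $D^3$ is available on any sufficiently large binary data set. Taking $\mathcal X=\{0,1\}^n$ gives the orders $2^{n/3}$ and $2^{n/6}$, both in the worst case and for almost all subsets. These are exponentially smaller than the lower bounds of [7], [8] for representing convex hulls.

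Statement (iii) gives the cost in stability. Suppose that $N\ge n^7$ and $r=O(N^{1/(3\kappa)})$, and take $\gamma=2^{-N^{1/4}}$. By part a), with high probability every accurate classifier of size $r$ is unstable at all but $O(N^{11/12})$ of the roughly $N/2$ negative examples. No assumption is made on the training method or on the magnitude of the coefficients.

The table lists the resulting orders. The last two rows refer to random labels on $N\ge n^7$ binary vectors, with $\gamma\le(nN)^{-C}$, and hold with probability tending to 1 as $N\to\infty$.

| | Linear | Semidefinite |
|---|---|---|
| VC dimension | $nr^2+r^3$ | $nr^4+r^6$ |
| Least size of an accurate classifier | $N^{1/3}$ | $N^{1/6}$ |
| Least size of an accurate, $\gamma$-stable classifier | $N^{1/3}+(N/\log\frac1\gamma)^{1/2}$ | $(N/\log\frac1\gamma)^{1/4}$, if $\log\frac1\gamma\le N^{1/5}$ |

For the lower bounds in the last row, take $r$ to be a small constant multiple of $(N/\log(1/\gamma))^{1/(2\kappa)}$. If $r\le cN^{1/(3\kappa)}$, statement (ii c) applies. Otherwise $n=O(D)$, and (iii a) with $s=N/10$ leaves fewer than $N/3$ stable negative examples.

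### 3.2 Discussion

**Bit extraction.** Our classifiers hold a table with about $D\times D$ cells, each encoding about $D$ labels. Arranging labels in a two-dimensional table underlies the upper bound in [5]. Storing many labels in one real coefficient is the bit extraction method for neural networks [14], [15], [16].

A feasibility problem cannot run bit extraction directly, because the graph of a nonlinear map is not convex. We relax every step to an inequality and store a second number in each cell, which leaves no room for slack in any step. In the linear case, the chain of relaxed steps is related to the folding construction of Ben-Tal and Nemirovski [26].

**Sequential computation in one matrix inequality.** Khachiyan's example of repeated squaring (see [18]) performs about $r$ consecutive operations with a matrix of order $r$. Decoding one bit per operation in this way would give capacity $r^5$. To reach $r^6$, we place $m^2$ squarings inside one Gram matrix of order $2m$.

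The index pattern is the one Strassen [17] used to degenerate matrix multiplication into independent products. We order and scale the products so that each feeds the next, and show that a single trace equation enforces all of them. The algebraic degrees associated with semidefinite representations of size $r$ were known to reach $2^{\Theta(r^2)}$ [19]. A degree counts complex solutions, however, and does not by itself give a lower bound on capacity.

**Polytopes with few vertices.** A polytope with $r$ vertices is a linear classifier of size $r$. Kupavskii [12] bounded the VC dimension of these polytopes by $8n^2r\log r$ and asked for the sharp order, a question addressed in the recent preprint [13]. His bound is nearly linear in $r$ when $n=O(\log r)$. This subclass therefore cannot give the planar case of (i) or the result for the Boolean cube.

## 4 Conclusion

We have determined the VC dimension and the memorisation capacity of linear and semidefinite programs up to constant factors. Both obey the same law. In fixed input dimension, capacity is the cube of the dimension of the underlying cone. On large binary data sets, requiring stability at a small inverse polynomial radius reduces the cube to a square, up to a logarithmic factor.

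Two ranges of the trade-off with stability are not settled here. The first is that of radii larger than $(nN)^{-C}$. The second concerns semidefinite classifiers with $\log(1/\gamma)>N^{1/5}$. Our construction of size $N^{1/6}$ uses doubly exponentially small coefficients, and we do not know whether this size can be attained with a singly exponentially small radius of stability.

## Appendix: Proof of Theorem 1

A *system* is a finite list of affine equations and constraints $A\succeq0$, where each $A$ is a symmetric matrix depending affinely on some visible and some hidden real variables. For $\kappa=1$ the matrices must be diagonal. The *size* of the system is the sum of their orders, so a scalar inequality has size 1. The system *admits* a value of the visible variables if some value of the hidden variables satisfies all constraints.

The set admitted by a system of size at most $r$ has the form (1). Indeed, place the matrices on the diagonal of $Y$, pad with zeros, and project out the hidden variables; the projection of an affine subspace is affine. When systems are joined along shared variables, their sizes add. Every linear system is also a semidefinite system.

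### Proof of statement (i) of the theorem

The argument has five parts. The first builds systems which address a table, and the second builds decoders. The third combines them into a memory. The last two prove the lower and upper bounds.

*Proof of statement (i), part 1: addressing.*

**Lemma 1.** *Let $M=2^k$, $E_1(\eta)=\eta$ and $E_2(\eta)=2M\sqrt\eta$. For $\kappa\in\{1,2\}$ there are systems of size $O(M^{1/\kappa})$ with the following properties.*

*a) (Loading.) Given vectors $v_a\in[0,1]^p$ for $a\in\{0,1\}^k$, with $p$ arbitrary, the first system admits every pair $(a,v_a)$. Every admitted pair $(u,v)$ satisfies $\|v-v_a\|_\infty\le E_\kappa(\|u-a\|_1)$ for all $a$.*

*b) (Selection.) The second system admits $(a,w,w_a)$ for every $a\in\{0,1\}^k$ and $w\in[0,1]^M$. Every admitted triple $(u,w,o)$ satisfies $|o-w_a|\le E_\kappa(\|u-a\|_1)$ for all $a$.*

*Proof.* Let $\kappa=1$. Introduce hidden weights $\lambda_b$, $b\in\{0,1\}^k$, with
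$$\lambda_b\ge0,\qquad \sum_b\lambda_b=1,\qquad \sum_b\lambda_b\,b=u.\tag{2}$$
Fix $a$ and put $\eta=\|u-a\|_1$. In each coordinate the differences $b-a$ are all nonnegative or all nonpositive. Hence
$$1-\lambda_a\le\sum_b\lambda_b\|b-a\|_1=\eta.\tag{3}$$
For a), impose $v=\sum_b\lambda_bv_b$. For b), impose $|o-w_b|\le1-\lambda_b$ for every $b$. The required values are admitted with $\lambda=e_a$, and the error bounds follow from (3).

Let $\kappa=2$. Split each address as $a=(a',a'')$, with $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ bits. Apply (2) to the two halves of $u$, obtaining weight vectors $\lambda',\lambda''$ of length $O(\sqrt M)$.

For a), introduce a hidden matrix $\Gamma$ and impose
$$\begin{pmatrix}\operatorname{diag}\lambda'&\Gamma\\ \Gamma^\top&\operatorname{diag}\lambda''\end{pmatrix}\succeq0,\qquad \sum_b\Gamma_{b'b''}=1,\qquad v=\sum_b\Gamma_{b'b''}v_b .$$
The pair $(a,v_a)$ is admitted with $\Gamma=e_{a'}e_{a''}^\top$. In any solution, (3) and the $2\times2$ principal minors give $|\Gamma_{b'b''}|\le\sqrt\eta$ for $b\ne a$. Since $v-v_a=\sum_{b\ne a}\Gamma_{b'b''}(v_b-v_a)$, the error is at most $M\sqrt\eta$.

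For b), view $w$ as a matrix indexed by $(b',b'')$, and impose $w-oJ=R+S^\top$ together with
$$\begin{pmatrix}I-\operatorname{diag}\lambda'&R\\R^\top&MI\end{pmatrix}\succeq0,\qquad \begin{pmatrix}I-\operatorname{diag}\lambda''&S\\S^\top&MI\end{pmatrix}\succeq0 .$$
Suppose that $u=a$, $w\in[0,1]^M$ and $o=w_a$. Let $R$ be $w-oJ$ with row $a'$ replaced by zeros, and let $S^\top$ be the remainder. Row $a'$ of $R$ and row $a''$ of $S$ vanish, and both matrices have squared Frobenius norm at most $M$. The two constraints therefore hold by the Schur complement criterion.

In any solution, the $2\times2$ minors give $|R_{a'a''}|,|S_{a''a'}|\le\sqrt{M\eta}$. Thus $|o-w_a|\le2\sqrt{M\eta}$. ∎

*Proof of statement (i), part 2: decoders.*

**Lemma 2 (Linear decoder).** *For every $T\ge1$ there is a linear system of size $4T$ with visible variables $(\theta,\tau,w)\in\mathbb R^2\times\mathbb R^T$, and a code $(\theta^\beta,\tau^\beta)\in[0,1]^2$ for each $\beta\in\{0,1\}^T$, such that $(\theta^\beta,\tau^\beta,\beta)$ is admitted. If $(\theta,\tau,w)$ is admitted and $|\theta-\theta^\beta|,|\tau-\tau^\beta|\le\eta$, then*
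$$\|w-\beta\|_\infty\le7\cdot20^T\eta .$$

*Proof.* Put $\theta_1=\theta$ and impose, for $t=1,\dots,T$,
$$p_t\ge(3\theta_t-1)_+,\qquad q_t\ge(3\theta_t-2)_+,\qquad w_t=p_t-q_t,\qquad\theta_{t+1}=3\theta_t-2w_t.$$
Impose also $\sum_{t}20^{-t}(p_t+q_t)=\tau$. This uses $4T$ linear inequalities.

Write $\chi(y)=(3y-1)_+-(3y-2)_+$. Given $\beta$, let $\theta_t^*=\sum_{j=t}^T2\beta_j3^{t-1-j}$. This number lies in $[0,1/3]$ if $\beta_t=0$ and in $[2/3,1]$ if $\beta_t=1$. Consequently $\chi(\theta_t^*)=\beta_t$, and $\theta^*_{t+1}=3\theta_t^*-2\beta_t$. Set $p_t^*=(3\theta_t^*-1)_+$ and $q_t^*=(3\theta_t^*-2)_+$. We obtain a solution with $w=\beta$ and code
$$\theta^\beta=\theta_1^*,\qquad \tau^\beta=\sum_t20^{-t}(p_t^*+q_t^*)\le3/19 .$$

Now take any solution as in the statement. Put $\Delta_t=|\theta_t-\theta_t^*|$, and define the slack at step $t$ by
$$\sigma_t=p_t+q_t-(3\theta_t-1)_+-(3\theta_t-2)_+\ge0 .$$
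Then $|w_t-\chi(\theta_t)|\le\sigma_t$. Both $\chi(y)$ and $3y-2\chi(y)$ are 3-Lipschitz, so
$$|w_t-\beta_t|\le3\Delta_t+\sigma_t,\qquad\Delta_{t+1}\le3\Delta_t+2\sigma_t.$$
Moreover, $p_t+q_t-p_t^*-q_t^*\ge\sigma_t-6\Delta_t$.

Let $\Delta=\sum_{t\le T}20^{-t}\Delta_t$ and $\sigma=\sum_{t\le T}20^{-t}\sigma_t$. Summing the last two inequalities with weights $20^{-t}$ gives
$$20\Delta\le\eta+3\Delta+2\sigma,\qquad \sigma\le\eta+6\Delta .$$
Therefore $\Delta\le3\eta/5$ and $\sigma\le23\eta/5$. It follows that $|w_t-\beta_t|\le20^T(3\Delta+\sigma)\le7\cdot20^T\eta$. ∎

**Lemma 3 (Semidefinite decoder).** *Let $m\ge1$, $T=m^2$ and $0<\varepsilon\le1/(8m)$. There is a semidefinite system of size $4m$ with visible variables $(\theta,\tau,w)\in\mathbb R^2\times\mathbb R^T$ and the following property. For each $\beta\in\{0,1\}^T$ there is a code $(\theta^\beta,\tau^\beta)\in[0,1]^2$ with which exactly one $w$ is admitted. This $w$ lies in $[0,1]^T$ and satisfies $\|w-\beta\|_\infty\le3\varepsilon$.*

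*Proof.* Number the pairs $(i,j)\in\{1,\dots,m\}^2$ by $t=1,\dots,T$ so that $i-j$ is nondecreasing in $t$. We use a pair and its number interchangeably.

For $z\in\mathbb R^T$, let $Z(z)$ be the $2m\times2m$ matrix with $z_{ij}$ in positions $(i,i+j)$ and $(m+j,i+j)$, and zeros elsewhere. These positions are all distinct, so $\|Z(z)\|_F^2=2\|z\|^2$. For a $2m\times 2m$ matrix $W$ and $t=(i,j)$, write $W[t]=W_{i,m+j}$. Then
$$\big(Z(z)Z(z)^\top\big)[t]=z_{ij}^2+\sum_{h\ne0}z_{i,j+h}\,z_{i+h,j},\tag{4}$$
where the sum has fewer than $m$ terms with indices in range. Each of these terms contains a factor numbered later than $t$. It is $z_{i+h,j}$ if $h>0$, and $z_{i,j+h}$ if $h<0$.

Define decreasing scales by $b_1=\varepsilon$ and $b_{t+1}=\varepsilon^2b_t^2$. The system has hidden variables $z$ and a symmetric matrix $W$. Its constraints are
$$\begin{pmatrix}W&Z(z)\\Z(z)^\top&I\end{pmatrix}\succeq0,\qquad \operatorname{tr}W=\tau,\qquad z_1=\theta-\tfrac12,\tag{5}$$
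$$z_{t+1}=\varepsilon\big(W[t]-b_t^2\big)\quad(t<T),\qquad w_t=\frac12+\frac{z_t}{2(1+3\varepsilon)b_t}\quad(t\le T).\tag{6}$$

We first construct a solution for a given $\beta$. Substitute $z_t=b_ty_t$, where $y\in[-2,2]^T$. For $t<T$, the right-hand side of (4) becomes $b_t^2(y_t^2+\phi_t(y))$. Here $\phi_t$ is a polynomial, and the observation following (4) gives
$$|\phi_t(y)|\le\frac{4m\,b_1b_{t+1}}{b_t^2}=4m\varepsilon^3\le\varepsilon .$$
Put $s_t=2\beta_t-1$ and define
$$\Phi_T(y)=s_T,\qquad \Phi_t(y)=s_t\sqrt{1+\varepsilon y_{t+1}-\phi_t(y)}\quad(t<T).$$
Each radicand is within $3\varepsilon\le3/8$ of 1. Thus $\Phi$ is continuous, satisfies $|\Phi_t(y)-s_t|\le3\varepsilon$, and maps $[-2,2]^T$ into itself. By Brouwer's theorem it has a fixed point $y^*$.

Set $z_t^*=b_ty_t^*$, $Z^*=Z(z^*)$ and $W^*=Z^*Z^{*\top}$. For $t<T$,
$$\varepsilon\big(W^*[t]-b_t^2\big)=\varepsilon b_t^2\big((y_t^*)^2+\phi_t(y^*)-1\big)=\varepsilon^2b_t^2\,y^*_{t+1}=z^*_{t+1}.$$
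Hence $(z^*,W^*)$ solves (5) and (6) for the code
$$\theta^\beta=\tfrac12+z_1^*,\qquad\tau^\beta=2\|z^*\|^2 .$$
Since $\|z^*\|\le2\sum_tb_t\le4\varepsilon\le1/2$, this code lies in $[0,1]^2$. Since $|y_t^*-s_t|\le3\varepsilon$, the corresponding $w$ lies in $[0,1]^T$ and is within $3\varepsilon$ of $\beta$.

It remains to prove uniqueness. Let $(z,W)$ be any solution with the same code. Put $Z=Z(z)$ and $G=W-ZZ^\top$. By (5), $G\succeq0$ and
$$0\le\operatorname{tr}G=2\|z^*\|^2-2\|z\|^2 .$$
Thus $\|z\|\le\|z^*\|\le1/2$, and
$$\|G\|_F\le\operatorname{tr}G\le2\|z-z^*\|.$$
We also have
$$\|ZZ^\top-Z^*Z^{*\top}\|_F\le\big(\|Z\|_F+\|Z^*\|_F\big)\|Z-Z^*\|_F\le2\|z-z^*\| .$$
Finally, $z_1=z_1^*$, and the entries $W[t]$ occupy distinct positions. Therefore (6) yields
$$\|z-z^*\|\le\varepsilon\|W-W^*\|_F\le4\varepsilon\|z-z^*\| .$$
As $4\varepsilon<1$, we conclude that $z=z^*$, which determines $w$. ∎

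*Proof of statement (i), part 3: memory.*

**Lemma 4.** *Let $M=2^k$ and $f:\{0,1\}^k\to\{0,1\}$. Each of the following systems exists and admits $(x,f(x))$ for all $x\in\{0,1\}^k$.*

*a) For $\kappa\in\{1,2\}$ and an integer $T\ge1$, a system of size*
$$O\big((M/T)^{1/(2\kappa)}+M^{1/(2\kappa+1)}\big)$$
*such that every admitted $(u,o)$ with $\|u-x\|_1\le\eta\le1$ satisfies $|o-f(x)|\le30\cdot20^TM\sqrt\eta$.*

*b) For $\kappa\in\{1,2\}$ and $\alpha>0$, a system of size $O(M^{1/(3\kappa)})$ such that every admitted $(x,o)$ with $x\in\{0,1\}^k$ satisfies $|o-f(x)|\le\alpha$.*

*Proof.* For an integer $j\le k$ chosen below, split the address as $x=(a,b,t)$. The part $t$ has $j$ bits, and $a,b$ share the remaining bits as evenly as possible. For each $(a,b)$, let $(\theta_{ab},\tau_{ab})$ be the code of the word $f(a,b,\cdot)$, which has length $2^j$. Join the following systems.

1. Use $a$ to load the vector $(\theta_{ab},\tau_{ab})_b$, by Lemma 1a.
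2. Use $b$ to select $\theta_{ab}$ and $\tau_{ab}$, by two copies of Lemma 1b.
3. Decode this pair into a vector $w$ of length $2^j$.
4. Use $t$ to select $w_t$, by Lemma 1b.

Steps 1 and 2 have size $O((M/2^j)^{1/(2\kappa)})$.

For a), let $2^j$ be the largest power of two not exceeding $\min\{T,M^{1/(2\kappa+1)}\}$, and use Lemma 2 in step 3. Steps 3 and 4 have size $O(2^j)$, which gives the stated total. The exact values are admitted at every step.

Each loading or selection adds an error of at most $2M\sqrt\eta$. The code therefore has error at most $4M\sqrt\eta$, and the decoded word has error at most $28\cdot20^TM\sqrt\eta$. Adding the error of step 4 proves the bound.

For b) with $\kappa=1$, apply a) with $T=M$ and $\eta=0$.

For b) with $\kappa=2$, take $j=2\lfloor k/6\rfloor$. Use Lemma 3 with $m=2^{j/2}$ and $\varepsilon=\min\{1/(8m),\alpha/6\}$. All four steps have size $O(M^{1/6})$. At a Boolean address, steps 1 and 2 force the exact code. Steps 3 and 4 then admit a single number, which is within $3\varepsilon$ of $f(x)$. Add two inequalities allowing $o$ to be any value within $3\varepsilon$ of that number. Then $f(x)$ is admitted, and every admitted $o$ is within $6\varepsilon\le\alpha$ of it. ∎

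*Proof of statement (i), part 4: the lower bound.* Halfspaces have size 1 and VC dimension $n+1$. This proves the bound when $r$ is below any fixed constant, so assume that $r$ is large.

Consider the codes in $\mathbb R^2$ given by Lemma 2 for words of length $k$. By that lemma with $\eta=0$, they are $2^k$ distinct points, and each forces its own word. Given a labelling of these points, feed the word into the memory of Lemma 4b with $\alpha=1/2$, and impose $o=1$. The resulting classifier fits the labelling and has size $O(k+2^{k/(3\kappa)})=O(2^{k/(3\kappa)})$. Taking $k$ as large as size $r$ permits gives $\Omega(D^3)$ shattered points in a plane.

Now let $n\ge3$ and let $j\ge2$ be even. Consider the $(n-2)4^j$ points $(e_a,\theta,\tau)\in\mathbb R^{n-2}\times\mathbb R^2$, where $(\theta,\tau)$ is the code from Lemma 2 of a word $(b,t)\in\{0,1\}^j\times\{0,1\}^j$. Given labels $f(a,b,t)$, recover $(b,t)$ by Lemma 2 and repeat the construction of Lemma 4b with words of length $2^j$ and $\alpha=1/2$.

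Step 1 can now be replaced by the equation $v=\sum_{a=1}^{n-2}x_av_a$, where $v_a=(\theta_{ab},\tau_{ab})_b$. This equation has size zero, and the remaining steps have size $O(2^{j/\kappa})$. Imposing $o=1$ again fits the labels. We can take $2^j=\Omega(D)$, so $\Omega((n-2)D^2)$ points are shattered.

The larger of the two bounds is $\Omega((n+D)D^2)$.

*Proof of statement (i), part 5: the upper bound.* We combine the standard critical point method [21] with the following result.

**Warren's theorem [20].** *If $N\ge P$, the complement of the union of the zero sets of $N$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables has at most $2(4e\Delta N/P)^P$ connected components.*

By Gaussian elimination, the subspace $L$ in (1) is described by equations in $x$ alone and $D$ equations
$$\operatorname{tr}(A_jY)=(a_j,x)+c_j,\qquad j=1,\dots,D,\tag{7}$$
some of which may be trivial. Take a shattered set and choose an affine basis within it. If this basis is labelled 1, then the equations in $x$ alone hold on the whole set.

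After deleting the at most $n+1$ basis points, we are left with a set $\mathcal X$ shattered by systems consisting of (7) and $Y\succeq0$. Write $N=|\mathcal X|$. These systems are parametrised by $\omega\in\mathbb R^P$, where $P=D(D+n+1)$. Fix a set $\mathcal W$ of $2^N$ parameters, one for each labelling.

Write $Y=UU^\top$, where $U$ is diagonal if $\kappa=1$, and let $u\in\mathbb R^D$ list the entries of $U$. The point $x$ is accepted exactly when
$$F_x(\omega,u)=\sum_{j=1}^D\big(\operatorname{tr}(A_jUU^\top)-(a_j,x)-c_j\big)^2$$
vanishes for some $u$. This polynomial has degree at most 2 in $\omega$ and at most 4 in $u$.

Choose $R>0$ such that every accepted pair $(\omega,x)\in\mathcal W\times\mathcal X$ has a zero with $\sum_iu_i^6\le R$. For every rejected pair, $F_x(\omega,\cdot)$ has a positive minimum on the compact set $\sum_iu_i^6\le2R$. Choose $\rho>0$ with $2\rho R$ below all these minima, and put
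$$G_x(\omega,u)=F_x(\omega,u)+\rho\sum_iu_i^6,\qquad\mu_x(\omega)=\min_uG_x(\omega,u).$$
Accepted pairs satisfy $\mu_x(\omega)\le\rho R$, and rejected pairs satisfy $\mu_x(\omega)\ge2\rho R$. The function $\mu_x$ is continuous on $\mathbb R^P$, because minimisers obey $\rho\sum_iu_i^6\le F_x(\omega,0)$ and so are locally uniformly bounded.

At a minimiser we have
$$u_i^5=-\frac1{6\rho}\frac{\partial F_x}{\partial u_i},\qquad i=1,\dots,D.\tag{8}$$
Let $\mathbf m(u)$ be the vector of the $5^D$ monomials in which every exponent is at most 4. Reduce each entry of $G_x\,\mathbf m(u)$ by repeated substitution of (8). A substitution lowers the degree of a term in $u$ by at least 2 and raises its degree in $\omega$ by at most 2. The process therefore terminates without increasing the total degree.

We obtain a matrix $B_x(\omega)$ of order $5^D$, with polynomial entries of degree at most $4D+8$, such that
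$$B_x(\omega)\,\mathbf m(u)=G_x(\omega,u)\,\mathbf m(u)$$
whenever (8) holds. One entry of $\mathbf m(u)$ equals 1. Hence $\mu_x(\omega)$ is an eigenvalue of $B_x(\omega)$ for every $\omega$.

Choose $\nu\in(\rho R,2\rho R)$ which is not an eigenvalue of any $B_x(\omega)$ with $(\omega,x)\in\mathcal W\times\mathcal X$. The $N$ polynomials $\det(\nu I-B_x(\omega))$ have degree at most $\Delta=(4D+8)5^D$, and none vanishes at a point of $\mathcal W$.

On a connected component of the complement of their zero sets, each function $\mu_x-\nu$ is continuous and nowhere zero, so it has constant sign. Different elements of $\mathcal W$ therefore lie in different components. Thus either $N<P$ or
$$2^N\le2(4e\Delta N/P)^P .$$
In both cases $N=O(P\log\Delta)=O((n+D)D^2)$. Restoring the deleted points completes the proof of (i).

### Proof of statement (ii) of the theorem

*Proof of statement (ii), part a).* We turn data points into addresses by the multilevel hashing scheme of [23]. Put $\mathcal X_0=\mathcal X$. Given $\mathcal X_i\ne\emptyset$, choose $M_i=2^{k_i}$ with $2|\mathcal X_i|\le M_i\le4|\mathcal X_i|$.

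Under a uniformly random linear map $\mathbb F_2^n\to\mathbb F_2^{k_i}$, two distinct points collide with probability $1/M_i$. The expected number of points of $\mathcal X_i$ which collide with another is thus at most $|\mathcal X_i|/2$. Fix a map $h_i$ meeting this bound, and let $\mathcal X_{i+1}$ be the set of colliding points. Then $M_i\le4N2^{-i}$, and the process stops with $\mathcal X_q=\emptyset$ for some $q\le\log N+1$.

Let $g_i(a)=1$ if exactly one point of $\mathcal X_i$ has address $a$, and in that case let $f_i(a)$ be its label. At all other addresses put $g_i(a)=f_i(a)=0$. Define $o_q=0$ and, for $i<q$,
$$o_i=\begin{cases}f_i(h_i(x))&\text{if }g_i(h_i(x))=1,\\ o_{i+1}&\text{otherwise.}\end{cases}\tag{9}$$
A point $x\in\mathcal X$ collides at every level before the last one containing it, and is alone at that level. Hence $o_0=\ell(x)$.

As usual, Boolean gates can be expressed by linear constraints [22]. More precisely, Lemma 1a with $\kappa=1$ represents any gate with at most three inputs by a system of constant size. This system admits the correct values, and its output error is at most the sum of its input errors.

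Compute each bit of each $h_i(x)$ by a chain of at most $n$ XOR gates. Compute $f_i$ and $g_i$ by Lemma 4b with $\alpha=1/(4q)$. Implement (9) by $q$ gates, and impose $o_0=1$.

If $\ell(x)=1$, the exact values satisfy the system. If $\ell(x)=0$, the addresses are forced to be exact, so any solution would have $|o_0|\le2q\alpha=1/2$. This contradicts $o_0=1$. The classifier therefore fits $\ell$, and its size is
$$O\Big(\sum_{i<q}\big(M_i^{1/(3\kappa)}+nk_i\big)\Big)=O\big(N^{1/(3\kappa)}+n\log^2N\big).$$

*Proof of statement (ii), part b).* As in [16], we first project the data onto a line. Let $g$ be a standard Gaussian vector. For distinct $x,x'\in\mathcal X$, the probability that $|(g,x-x')|<\delta/N^2$ is at most $1/N^2$. The probability that $\|g\|>2\sqrt n$ is at most $1/4$. By the union bound, some $g$ avoids all these events.

Put $y(x)=y_0+(g,x)/(8\sqrt n)$, with $y_0\in(1/4,3/4)$ chosen so that no value of $y$ on $\mathcal X$ is a dyadic rational. These values lie in $(0,1)$ and are distinguished by their first $k=\lceil\log(8\sqrt nN^2/\delta)\rceil$ binary digits.

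We force variables $\beta_1,\dots,\beta_k$ to equal these digits, one at a time. Suppose that $\beta_1,\dots,\beta_{j-1}$ are already forced. Then
$$\xi=(x,\,2\beta_1-1,\dots,2\beta_{j-1}-1)$$
has norm $\sqrt j$. The fractional part of $2^{j-1}y(x)$, minus $1/2$, is an affine function $\psi=(a,\xi)+a_0$. It is positive if the $j$-th digit is 1 and negative otherwise.

Introduce a hidden vector $p$ and impose
$$\|p\|\le\beta_j\sqrt j,\qquad\|\xi-p\|\le(1-\beta_j)\sqrt j,$$
$$(a,p)+a_0\beta_j\ge0,\qquad(a,\xi-p)+a_0(1-\beta_j)\le0 .$$
The first line gives $0\le\beta_j\le1$ and forces equality in the triangle inequality. Hence $p=\beta_j\xi$. The second line then reads $\beta_j\psi\ge0\ge(1-\beta_j)\psi$. Its only solution in $[0,1]$ is the correct digit, and that digit satisfies all four constraints.

A bound $\|v\|\le t$ is equivalent to $\left(\begin{smallmatrix}tI&v\\v^\top&t\end{smallmatrix}\right)\succeq0$. Extracting all the digits therefore has size $O(k(n+k))$. Apply part a) to the resulting $N$ points of $\{0,1\}^k$. The total size is $O(N^{1/6}+k(n+k)+k\log^2N)$, which is within the stated bound.

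*Proof of statement (ii), part c).* Let $N\ge n^3$ and $r\le cN^{1/(3\kappa)}$. The upper bound in (i), whose proof applies to every $n\ge1$, shows that the VC dimension is at most $N/10$ when $c$ is small enough. By the Sauer–Shelah lemma, the class fits at most $\sum_{i\le N/10}\binom Ni\le2^{N/2}$ of the $2^N$ labellings.

### Proof of statement (iii) of the theorem

*Proof of statement (iii), part a).* We adapt the rescaling and rounding method of [7], [8], [27], using the determinant maximisation of [24] for the rescaling. We shall construct a family $\mathcal B$ of at most $2^H$ subsets of $\mathcal X$, where
$$H=O\big((n+D)D\log(nrN/\gamma)\big),$$
with the following property. For every $K\in\mathcal C^\kappa_{n,r}$, some $B\in\mathcal B$ contains $K\cap\mathcal X$ and consists of points within $\ell_\infty$-distance $\gamma$ of a point of $K$.

Include the empty set in $\mathcal B$, and suppose that $A=K\cap\mathcal X$ is nonempty. For each $x\in A$ choose $Y_x\succeq0$ with $(x,Y_x)\in L$. Restrict these matrices to the sum of their ranges, which has dimension $r'\le r$. For $\kappa=1$ this is a coordinate subspace, so the matrices stay diagonal. If $r'=0$, all matrix conditions below are vacuous.

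Among the convex combinations of the pairs $(x,Y_x)$, choose $(\bar x,\bar Y)$ maximising $\det\bar Y$. The average of the $Y_x$ is positive definite, so $\bar Y$ is too. Put
$$\widehat Y_x=\bar Y^{-1/2}Y_x\bar Y^{-1/2}.$$
The derivative of $\log\det$ at $\bar Y$ in the direction $Y_x-\bar Y$ is nonpositive. This gives $\operatorname{tr}\widehat Y_x\le r'$, so all entries of $\widehat Y_x$ lie in $[-r,r]$.

The vectors $(1,x,\widehat Y_x)$, $x\in A$, span a space of dimension $d\le n+D+1$. Choose $d$ of them spanning a parallelepiped of maximal volume, and denote the corresponding points by $x_1,\dots,x_d$. By Cramer's rule, each of the vectors is a linear combination of the chosen ones with coefficients in $[-1,1]$.

Round the entries of $\widehat Y_{x_i}$ to the nearest multiples of $\gamma/(2rd)$, preserving symmetry. The resulting matrices $Q_i$ differ from $\widehat Y_{x_i}$ by at most $\gamma/(2d)$ in operator norm. Let $B$ be the set of $x\in\mathcal X$ for which some $\lambda\in[-1,1]^d$ satisfies
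$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_ix_i=x,\qquad\sum_i\lambda_iQ_i\succeq-\frac\gamma2I .$$
By construction, $A\subseteq B$.

Conversely, let $x\in B$ and put $Y=\sum_i\lambda_iY_{x_i}$. Then $(x,Y)\in L$. Also $\sum_i\lambda_i\widehat Y_{x_i}\succeq-\gamma I$, which means that $Y+\gamma\bar Y\succeq0$. It follows that
$$\frac{x+\gamma\bar x}{1+\gamma}\in K .$$
Since $x,\bar x\in[0,1]^n$, this point is within $\ell_\infty$-distance $\gamma$ of $x$.

The set $B$ is determined by $r'$, $d$, the points $x_i\in\mathcal X$ and the matrices $Q_i$. Each $Q_i$ has at most $D$ free entries, and each entry takes $O(r^2d/\gamma)$ values. The family $\mathcal B$ of all sets obtained in this way therefore has the claimed cardinality.

Now draw a random labelling. A fixed $B$ contains $\ell^{-1}(1)$ with probability $2^{-|\mathcal X\setminus B|}$. By the union bound, with probability at least $1-2^{-s}$ every $B\in\mathcal B$ containing $\ell^{-1}(1)$ omits fewer than $H+s$ points. If $K$ fits $\ell$, it is unstable at every negative point of its associated set $B$. This proves part a).

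*Proof of statement (iii), part b).* Use the construction from (ii a), but compute the tables $f_i,g_i$ by Lemma 4a with
$$T=\left\lfloor\frac{\log(1/\gamma)}{2\log400}\right\rfloor .$$
If $C$ is large enough, the assumption $\gamma\le(nN)^{-C}$ gives $T\ge1$ and $T=\Theta(\log(1/\gamma))$. Summing over $M_i\le4N2^{-i}$ shows that the resulting classifier $K$ has size
$$O\big((N/T)^{1/(2\kappa)}+N^{1/(2\kappa+1)}+n\log^2N\big).$$
As before, $K$ contains every point labelled 1.

Suppose that $\ell(x)=0$ and that some $x'\in K$ satisfies $\|x'-x\|_\infty\le2\gamma$. Compare a solution for $x'$ with the exact computation for $x$. Each hash bit has error at most $2n\gamma$. Each address therefore has $\ell_1$-error at most $2n\gamma k_i\le8nN\gamma\le1$.

There are $2q\le2N$ tables, each of length at most $4N$. Lemma 4a and the error bound for gates give
$$|o_0|\le2N\cdot30\cdot20^T\cdot4N\sqrt{8nN\gamma}\le240N^2\sqrt{8nN}\,\gamma^{1/4},$$
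where we used $20^T\le\gamma^{-1/4}$. The right-hand side is less than 1 when $C$ is large enough. This contradicts the constraint $o_0=1$.

Thus no point of $K$ is within $2\gamma$ of a negative example. The set $K+[-\gamma,\gamma]^n$ needs $2n$ additional inequalities, fits $\ell$, and is $\gamma$-stable at every point of $\mathcal X$. ∎
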